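\documentclass[12pt]{article}
\usepackage{amsmath, amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of Monotonicity for a Multiplicative Algorithm in Bayesian D-optimal Design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yu's theorem that the multiplicative algorithm of Dette, Pepelyshev and Zhigljavsky (2008) increases the Bayesian D-criterion. The proof diagonalizes two consecutive information matrices and applies one scalar inequality. It also allows longer steps than the original theorem does.
\end{abstract}

\section{Introduction}
A multiplicative algorithm (Silvey, Titterington and Torsney 1978) improves a design by rescaling each weight according to the corresponding derivative of the optimality criterion. Dette, Pepelyshev and Zhigljavsky (2008) lengthen the step by first subtracting a common shift from these derivatives. They prove monotonicity for D-optimality when the shift is at most half the smallest derivative, and conjecture the same for Bayesian D-optimality (Chaloner and Larntz 1989).

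Yu (2010c) proves the conjecture with three lemmas. The first uses the Cauchy--Binet formula to show that the determinant of the information matrix is a polynomial in the weights with nonnegative coefficients. The second splits such a polynomial into monomials and builds a minorant of its logarithm, which is then evaluated by differentiating the determinant. The third shows, by convexity, that the update increases the minorant. We know of no other proof of the full theorem. The general monotonicity theorem of Yu (2010a), its simpler proof by Zhao (2025), and the analysis of Chu and Li (2026) concern updates that raise the derivatives to a power, and do not treat this shift.

Our proof avoids expanding or differentiating the determinant. A single step involves only two information matrices, and these can be diagonalized together. Each ratio of new to old diagonal entries is then an average of the ratios of new to old weights. Concavity of the logarithm now gives Yu's lower bound in one line, so the two lemmas on polynomials are not needed. The bound is shown to be nonnegative by a scalar inequality, applied to each design point separately.

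Both devices have precedents. Averaging in an eigenbasis is the standard way to prove Jensen's trace inequality (see Hansen and Pedersen 2003), of which (\ref{eigen}) below is a special case. For matrices of rank one, (\ref{eigen}) is known in convex geometry as the Ball--Barthe inequality (see Barthe 1998). The scalar inequality is a tangent line bound for the function whose convexity is used by Dette et al.\ (2008) and in Lemma~3 of Yu (2010c). It remains valid beyond the region of convexity, which accounts for the longer steps.

Section~2 states the results and gives an example. Section~3 contains the whole proof of monotonicity. Section~4 is a supplement, in which the same scalar inequality yields convergence of the weights.

\section{Theoretical Results and Illustration}
Let $A_1(\theta),\ldots,A_n(\theta)$ be the information matrices of $n$ design points. They are $m\times m$, symmetric, nonnegative definite, and measurable in a parameter $\theta$ with prior distribution $\pi$. Write $\Omega=\{w:\ w_i>0,\ \sum_{i=1}^n w_i=1\}$, with closure $\bar\Omega$. A Bayesian D-optimal design maximizes
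$$\phi(w)=\int\log\det M(w,\theta)\,{\rm d}\pi(\theta),\qquad M(w,\theta)=\sum_{i=1}^n w_iA_i(\theta),$$
over $\bar\Omega$. Suppose $\phi$ is finite at some point of $\Omega$. For $v,w\in\Omega$ we have $M(v,\theta)\leq \max_i(v_i/w_i)\,M(w,\theta)$ in the nonnegative definite ordering. Hence, for every $w\in\Omega$, $\phi(w)$ is finite and $M(w,\theta)$ is almost surely positive definite. Put
$$d_i(w)=\int\tr\left(M^{-1}(w,\theta)A_i(\theta)\right){\rm d}\pi(\theta),\qquad \delta(w)=\min_i d_i(w).$$
Since $d_i(w)\geq0$ and $\sum_i w_id_i(w)=m$, each $d_i(w)$ is finite and $0\leq\delta(w)\leq m$.

\medskip
\noindent{\bf Algorithm~I.} Start from $w^{(0)}\in\Omega$ and, for $t=0,1,\ldots,$ put
\begin{equation}
\label{alg}
w_i^{(t+1)}=w_i^{(t)}\,\frac{d_i(w^{(t)})-\alpha^{(t)}}{m-\alpha^{(t)}},\qquad i=1,\ldots,n,
\end{equation}
with any real shift
\begin{equation}
\label{bd}
\alpha^{(t)}\leq\frac{m\,\delta(w^{(t)})}{m+\delta(w^{(t)})}.
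\end{equation}

Yu (2010c) requires $\alpha^{(t)}\leq\delta(w^{(t)})/2$, which implies (\ref{bd}) because $\delta\leq m$. The following therefore contains his main result (his Theorem~1).

\begin{theorem}
\label{thm1}
Suppose $\phi$ is finite at some point of $\Omega$. If $w^{(t)},w^{(t+1)}\in\Omega$ are related by (\ref{alg}) and (\ref{bd}), then
$$\phi(w^{(t+1)})\geq\phi(w^{(t)}),$$
and the inequality is strict unless $w^{(t+1)}=w^{(t)}$.
\end{theorem}

Yu (2010c, Theorem~2) also states, with the details omitted, that all limit points are optimal when $\alpha^{(t)}=a\,\delta(w^{(t)})/2$ for a fixed $a\in[0,1]$. This is contained in the next result.

\begin{theorem}
\label{thm2}
Suppose $\phi$ is finite at some point of $\Omega$. If $\alpha^{(t)}\geq0$ for all $t$ in Algorithm~I, then $w^{(t)}$ converges to a maximizer of $\phi$ on $\bar\Omega$.
\end{theorem}

For an illustration, take $n=m$ and $A_i=e_ie_i^\top$, where $e_i$ is the $i$th unit vector. Then $\phi(w)=\sum_i\log w_i$ and $d_i(w)=1/w_i$. With $z_i=\alpha w_i$, monotonicity for $0<\alpha\leq\delta/2$ says that
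$$\prod_{i=1}^m\frac{1-z_i}{\sum_j(1-z_j)}\geq\prod_{i=1}^m\frac{z_i}{\sum_j z_j},\qquad 0<z_i\leq\frac12.$$
This is Ky Fan's inequality (see Beckenbach and Bellman 1961), so any proof of the theorem must include a scalar estimate of at least that strength. If $m=2$ and $w_1>1/2$, the shift $\alpha=1$ merely exchanges the two weights (compare Yu 2010b), and strict monotonicity fails. The bound (\ref{bd}) is $2/(1+2w_1)$, which tends to $1$ as $w_1\downarrow1/2$. Thus it cannot be multiplied by any constant greater than one.

\section{Monotonicity of Algorithm~I}
We begin with the scalar inequality.

\begin{lemma}
\label{lem}
Let $0\leq\delta\leq\min\{d,m\}$ and $\alpha\leq m\delta/(m+\delta)$, so that $\alpha\leq m/2$. If $r=(d-\alpha)/(m-\alpha)$ is positive, then
$$d\log r\geq m(r-1),$$
with equality only if $r=1$.
\end{lemma}

\begin{proof}
If $d=0$, then $r<1$ and the claim is clear. Otherwise
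\begin{equation}
\label{gap}
\log r-\frac{m(r-1)}{d}=\int_m^d\frac{(x-m)\{mx-\alpha(m+x)\}}{(m-\alpha)(x-\alpha)x^2}\,{\rm d}x,
\end{equation}
because the integrand equals $1/(x-\alpha)-m^2/\{(m-\alpha)x^2\}$. Any $x$ strictly between $m$ and $d$ exceeds $\delta$, so $\alpha<mx/(m+x)<x$. The integrand therefore has the sign of $x-m$, and the integral is positive unless $d=m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Write $w=w^{(t)}$, $v=w^{(t+1)}$ and $r_i=v_i/w_i$. Fix a $\theta$ for which $M(w,\theta)$ is positive definite, and drop it from the notation. Choose a square matrix $U$, with columns $u_1,\ldots,u_m$, such that $U^\top M(w)U=I$ and $U^\top M(v)U$ is diagonal. Then $UU^\top=M^{-1}(w)$, and the numbers $p_{ik}=w_i\,u_k^\top A_iu_k\geq0$ satisfy
$$\sum_i p_{ik}=1,\qquad \sum_k p_{ik}=w_i\tr\left(M^{-1}(w)A_i\right).$$
The $k$th diagonal entry of $U^\top M(v)U$ is the average $\sum_i p_{ik}r_i$. By concavity of the logarithm,
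\begin{equation}
\label{eigen}
\log\frac{\det M(v)}{\det M(w)}=\sum_k\log\sum_i p_{ik}r_i\geq\sum_i w_i\tr\left(M^{-1}(w)A_i\right)\log r_i.
\end{equation}
Integrate the two ends, which do not involve $U$, and apply Lemma~\ref{lem} to each term:
$$\phi(v)-\phi(w)\geq\sum_i w_id_i(w)\log r_i\geq m\sum_i w_i(r_i-1)=0.$$
The second inequality is strict unless every $r_i=1$, that is, unless $v=w$.
\end{proof}

{\bf Remark.} The proof also covers $w\in\bar\Omega$ with $\phi(w)$ finite, as in Remark~1 of Yu (2010c). Zero weights stay zero and are left out of all sums. If $w_i>0$ but $r_i=0$, then (\ref{bd}) forces $d_i(w)=\alpha^{(t)}=0$, so $A_i=0$ almost surely. This index drops out of (\ref{eigen}), and its instance of Lemma~\ref{lem} is replaced by $0>-m$.

\section{Convergence of Algorithm~I}
We follow the Kullback--Leibler divergence from an optimal design, as Csisz\'ar and Tusn\'ady (1984) do for the unshifted iteration with $m=1$. Lemma~\ref{lem} takes care of the shift.

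\begin{proof}[Proof of Theorem~\ref{thm2}]
If some $A_i$ vanishes almost surely, then $\alpha^{(t)}=0$ for all $t$, and $w_i^{(t)}=0$ for $t\geq1$. Deleting all such points changes neither the later iterates nor $\sup\phi$. We may thus assume there are none. Then $\delta>0$ on $\Omega$, so $\alpha^{(t)}<\delta(w^{(t)})$ and all iterates lie in $\Omega$.

The integrand of $\phi$ is bounded above by the integrable function $\log\det\sum_iA_i(\theta)$. By Fatou's lemma, $\phi$ is upper semicontinuous on $\bar\Omega$, and so attains its maximum. Let $\hat w$ be any maximizer and $S=\{i:\ \hat w_i>0\}$. We use the necessity half of the equivalence theorem (Whittle 1973): $d_i(\hat w)\leq m$ for all $i$, with equality on $S$. (For the inequality, apply Fatou's lemma as $s\downarrow0$ to the difference quotients of $\log\det M$ along $(1-s)\hat w+se_i$, which are at least $ms^{-1}\log(1-s)$. Equality on $S$ then follows from $\sum_{i\in S}\hat w_id_i(\hat w)=m$.)

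For $w\in\Omega$, write $M=M(w,\theta)$, $\hat M=M(\hat w,\theta)$ and $c_i=\int\tr(A_i\hat M^{-1}M\hat M^{-1})\,{\rm d}\pi$. Then
$$\sum_{i\in S}\hat w_ic_i=\int\tr(M\hat M^{-1})\,{\rm d}\pi=\sum_{j=1}^n w_jd_j(\hat w)\leq m.$$
For $i\in S$, apply the Cauchy--Schwarz inequality for the form $\int\tr(A_iXMY^\top)\,{\rm d}\pi$ to $X=M^{-1}$ and $Y=\hat M^{-1}$. This gives $m^2=d_i(\hat w)^2\leq d_i(w)c_i$, and hence
\begin{equation}
\label{harm}
\sum_{i\in S}\hat w_i\,\frac{m}{d_i(w)}\leq1.
\end{equation}

Let $K_t=\sum_{i\in S}\hat w_i\log(\hat w_i/w_i^{(t)})\geq0$, and let $h_i^{(t)}\geq0$ be the value of (\ref{gap}) at $d=d_i(w^{(t)})$ and $\alpha=\alpha^{(t)}$. By (\ref{harm}),
$$K_t-K_{t+1}=\sum_{i\in S}\hat w_i\left\{h_i^{(t)}+\frac{m}{m-\alpha^{(t)}}\left(1-\frac{m}{d_i(w^{(t)})}\right)\right\}\geq\sum_{i\in S}\hat w_ih_i^{(t)}.$$
Thus $K_t$ is nonincreasing, and $h_i^{(t)}\to0$ for $i\in S$. When $x\geq m$ and $0\leq\alpha\leq m/2$, the integrand in (\ref{gap}) is at least $(x-m)^2/(2x^3)$. It follows that $\limsup_t d_i(w^{(t)})\leq m$ for $i\in S$. Applying $\log\lambda\leq\lambda-1$ to the eigenvalues of $M^{-1}\hat M$, we get
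$$0\leq\phi(\hat w)-\phi(w^{(t)})\leq\sum_{i\in S}\hat w_id_i(w^{(t)})-m,$$
so $\phi(w^{(t)})\to\phi(\hat w)$. By upper semicontinuity, every limit point of $w^{(t)}$ is a maximizer. Now take $\hat w$ to be such a limit point. Then $K_t$ is nonincreasing and tends to zero along a subsequence. Hence $K_t\to0$, which implies $w^{(t)}\to\hat w$.
\end{proof}

\end{document}
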